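# A Short Proof of the Poissonized Generalization Bound through Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupuis, Haddouche, Deligiannidis and Simsekli bound the generalization error of a Poissonized Markov algorithm by a discounted integral of its discrepancy from a prior dynamics. Their proof differentiates a relative entropy along a Boltzmann equation, under regularity assumptions that permit this. We give a shorter proof based on one observation: up to a factor $e^{-t}$, the Poissonized density is nondecreasing in time. The entropy flow then reduces to a substitution in $\int\log r\,\mathrm dr$, and the same substitution justifies the exchange of integrals. The only regularity needed is that the final relative entropy be finite. We also give short proofs of the accompanying results on moving priors, diffusive priors and stochastic gradient Langevin dynamics (SGLD). For diffusive priors, we obtain the optimal modified log-Sobolev constant without convexity.

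**Keywords:** PAC-Bayesian Bounds, Poissonization, Entropy Flow, Modified Log-Sobolev Inequalities.

## 1. Introduction

A learning algorithm sees a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$, but is judged on the unknown distribution $\mu_z$. For a loss $\ell$ and a parameter $x\in\mathbb R^d$, the difference is measured by

$$G_S(x):=\mathbb E_{z\sim\mu_z}[\ell(x,z)]-\frac1n\sum_{i=1}^n\ell(x,z_i).$$

We consider algorithms whose iterates form a Markov chain with a data-dependent kernel $P_S$ and initial law $p_0$.

**Generalization through entropy flows.** PAC-Bayesian theory controls $G_S$ by the Kullback-Leibler (KL) divergence between the law of the output and a data-independent prior $\pi$ (McAllester, 2003; Germain et al., 2009). For Langevin dynamics, Mou et al. (2018) estimated this divergence by following it in time and using a logarithmic Sobolev inequality (LSI).

Dupuis et al. (2025a) carried this method to general Markov algorithms by stopping the chain after a Poisson number of steps with mean $T$. Writing $\rho_T^S$ for the resulting law, their main generalization bound (Theorem 7 there) says that, with probability at least $1-\zeta$,

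$$\mathbb E_{\rho_T^S}[G_S]\le\frac{2s}{\sqrt n}\left\{\int_0^Te^{-\gamma(T-t)}\Delta_t\,\mathrm dt+e^{-\gamma T}\mathrm{KL}(p_0\|\pi)+\log\frac3\zeta\right\}^{1/2}.\tag{1}$$

Here $s$ is the subgaussian parameter of the loss, $\Delta_t$ compares $P_S$ with a prior kernel $P$, and $\gamma$ is a modified LSI constant of $P$.

**Existing proofs.** The original proof of (1) establishes a Boltzmann equation for Lebesgue densities and differentiates the divergence under a domination hypothesis. It then rearranges the derivative into a Bregman integral and converts that integral into a Dirichlet form.

The closest work to ours is the revised version (Dupuis et al., 2025b), which takes densities with respect to $\pi$, as we do. It assumes an initial density bounded away from zero and finite entropy of $\rho_t^SP_S$. Its proof uses a Boltzmann lemma, a differentiation theorem for $t>0$, and a separate continuity lemma for the entropy.

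**Contributions.** Theorem numbers and constants attributed to Dupuis et al. refer to (2025a).

1. In Section 3.1, we prove (1) from the definitions. One change of variables replaces the intermediate results listed above. It requires no smoothness, domination hypothesis or lower bound on the densities.
2. In Section 3.2, we recover their entropy flow for moving priors (Theorem 4 there) and show that its domination hypothesis is unnecessary at positive times.
3. In Section 4, we prove their modified LSI for diffusive priors (Theorem 9 there) in a few lines, with an optimal constant.
4. In Section 5, we obtain their SGLD bound (Theorem 12 there) from a one-step inequality, which also controls the original discrete iterates.

The last two items apply known principles, which we credit where they are used.

## 2. Technical Background

**Notation.** We write $\nu(f)=\int f\,\mathrm d\nu$, $Pf(x)=\int f(y)P(x,\mathrm dy)$ and $\nu P(f)=\nu(Pf)$. We set $\Phi(r)=r\log r$, with $0\log0=0$, and $\mathrm{Ent}_\pi(f)=\pi(\Phi(f))-\Phi(\pi(f))$. Losses and kernels are jointly measurable in their arguments. The loss is *$s^2$-subgaussian* if

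$$\mathbb E_z\big[e^{\lambda(\ell(x,z)-\mathbb E_{z'}[\ell(x,z')])}\big]\le e^{\lambda^2s^2/2}\qquad\text{for all }x\in\mathbb R^d,\ \lambda\in\mathbb R.$$

**Change of measure.** Jensen's inequality under $\nu$, applied to $\varphi-\log(\mathrm d\nu/\mathrm d\pi)$, gives

$$\nu(\varphi)\le\mathrm{KL}(\nu\|\pi)+\log\pi(e^\varphi)\tag{2}$$

whenever the right-hand side is finite. The left-hand side may equal $-\infty$.

**Poissonization.** When $S$ is fixed, we omit it from the laws

$$\mu_k:=p_0P_S^k,\qquad\rho_t:=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\mu_k.$$

The prior $\pi$ is an invariant probability measure of a kernel $P$, and neither depends on $S$. We put $H(t):=\mathrm{KL}(\rho_t\|\pi)$ and $v_t:=\mathrm d\rho_t/\mathrm d\pi$. The *expansion term* of Dupuis et al., which they denote by $\Delta_{P,P_S}(v_t)$, is

$$\Delta_t:=\rho_tP_S(\log v_t)-\rho_tP(\log v_t).$$

We set $\Delta_t=+\infty$ if either integral fails to converge absolutely. Their assumptions exclude this case.

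**Definition 1 (Modified LSI)** *The pair $(P,\pi)$ satisfies a modified $\gamma$-LSI if, for every probability measure $\rho=f\pi$ with $\log f\in L^1(\rho)\cap L^1(\rho P)$,*

$$\rho P(\log f)\le(1-\gamma)\,\mathrm{KL}(\rho\|\pi).\tag{3}$$

This is the usual inequality $\pi(f\,(I-P)\log f)\ge\gamma\,\mathrm{Ent}_\pi(f)$, normalized so that $\pi(f)=1$. Appendix A checks that the slightly different class of test functions used by Dupuis et al. gives the same notion.

## 3. Poissonized Algorithms and Monotone Densities

We first prove the generalization bound, and then consider priors that move with time.

### 3.1. The generalization bound

**Theorem 2 (Generalization under finite entropy)** *Let $\ell$ be $s^2$-subgaussian, let $(P,\pi)$ satisfy a modified $\gamma$-LSI, and let $\zeta\in(0,1)$. With probability at least $1-\zeta$ over $S$, simultaneously for all $T>0$ such that $\mathrm{KL}(\rho_T^S\|\pi)<\infty$,*

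$$\mathbb E_{\rho_T^S}\big[|G_S|\big]\le\frac{2s}{\sqrt n}\left\{\int_0^Te^{-\gamma(T-t)}\Delta_t\,\mathrm dt+e^{-\gamma T}\mathrm{KL}(p_0\|\pi)+\log\frac{\sqrt2}\zeta\right\}^{1/2}.$$

Assumption 1 of Dupuis et al. includes $\log v_T\in L^1(\rho_T^S)$, which is our finiteness condition. Theorem 2 therefore contains (1) at full strength.

**Proof** *Step 1: a substitution.* Fix $S$ and $T$ with $H(T)<\infty$. Since $\rho_T\ll\pi$, each $\mu_k$ has a density $f_k$ with respect to $\pi$. Define

$$w_t:=\sum_{k\ge0}\frac{t^k}{k!}f_k=e^tv_t.$$

As $\pi(w_t)=e^t$ for all $t\ge0$, this power series has infinite radius of convergence at $\pi$-almost every point. It is nondecreasing in $t\ge0$, and shifting the index gives $w_t'\,\pi=e^t\rho_tP_S$.

For $\tau\le T$, the substitution $r=w_t$ yields

$$\int_0^\tau w_t'\log w_t\,\mathrm dt=\big[r\log r-r\big]_{w_0}^{w_\tau},\qquad\int_0^\tau w_t'\,|\log w_t|\,\mathrm dt\le\int_0^{w_T}|\log r|\,\mathrm dr\le1+w_T\log^+w_T.$$

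The last function is $\pi$-integrable because $H(T)<\infty$. It also bounds $|w_\tau\log w_\tau|$, so $H$ is finite on $[0,T]$. We may thus integrate the first identity against $\pi$ and apply Fubini's theorem:

$$\int_0^\tau e^t\big(t+\rho_tP_S(\log v_t)\big)\,\mathrm dt=e^\tau\big(H(\tau)+\tau-1\big)-H(0)+1.$$

Subtracting $\int_0^\tau te^t\,\mathrm dt=e^\tau(\tau-1)+1$ leaves

$$\boxed{\;e^\tau H(\tau)=H(0)+\int_0^\tau e^t\,\rho_tP_S(\log v_t)\,\mathrm dt.\;}\tag{4}$$

*Step 2: the modified LSI.* By (4), $H$ is absolutely continuous on $[0,T]$. By (4) and (3), for almost every $t$,

$$H'(t)+\gamma H(t)=\rho_tP_S(\log v_t)-(1-\gamma)H(t)\le\Delta_t.$$

Multiplying by $e^{\gamma t}$ and integrating gives

$$H(T)\le e^{-\gamma T}H(0)+\int_0^Te^{-\gamma(T-t)}\Delta_t\,\mathrm dt.\tag{5}$$

The integral is well defined in $(-\infty,+\infty]$, since $\Delta_t$ has the integrable lower bound $H'+\gamma H$.

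*Step 3: change of measure.* Let $F_S:=nG_S^2/(4s^2)$ and let $\xi\sim\mathcal N(0,1)$ be independent of $S$. For each $x$, the centered variable $G_S(x)$ is $s^2/n$-subgaussian, so

$$\mathbb E_S\big[e^{F_S(x)}\big]=\mathbb E_\xi\mathbb E_S\big[e^{\xi\sqrt{n/2}\,G_S(x)/s}\big]\le\mathbb E_\xi\big[e^{\xi^2/4}\big]=\sqrt2.$$

By Markov's inequality, $\pi(e^{F_S})\le\sqrt2/\zeta$ with probability at least $1-\zeta$. This event does not depend on $T$. On it, Jensen's inequality and (2) give

$$\frac n{4s^2}\,\rho_T(|G_S|)^2\le\rho_T(F_S)\le H(T)+\log\frac{\sqrt2}\zeta.$$

Inserting (5) finishes the proof. ■

The simplification lies in Step 1. Monotonicity bounds the absolute integral by a function of the endpoint $w_T$, so we never differentiate under the integral over the parameter space or take a limit at $t=0$. The prior kernel plays no role in (4), so no Bregman term arises.

Step 2 is the integrating-factor argument of Dupuis et al. Step 3 is the standard PAC-Bayesian argument (Germain et al., 2009; Dupuis and Simsekli, 2024), included to make the proof self-contained. Integrated chain rules for the entropy of jump processes also appear in the gradient-flow literature (Peletier et al., 2022).

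### 3.2. Entropy flow for moving priors

In this subsection only, the prior is $\pi_t:=e^{-t}\sum_k\frac{t^k}{k!}\pi_0P^k$ for an arbitrary initial law $\pi_0$. We define $H$, $v_t$ and $\Delta_t$ with $\pi_t$ in place of $\pi$. The Bregman divergence of $\Phi$ is $D_\Phi(b,c)=b\log b-b\log c-b+c$.

**Theorem 3 (Entropy flow)** *Suppose that $H(T)<\infty$, $\log v_T\in L^1(\rho_TP_S)$ and $v_T\in L^1(\pi_TP)$. For every $t\in(0,T]$, with a left derivative at $T$,*

$$H'(t)=\rho_tP_S(\log v_t)-H(t)+1-\pi_tP(v_t).\tag{6}$$

*If also $\log v_t\in L^1(\rho_tP)$, then*

$$H'(t)=\Delta_t-\mathbb E_{x\sim\pi_t,\,y\sim\delta_xP}\big[D_\Phi(v_t(x),v_t(y))\big].$$

Since $r\le1+\Phi(r)$, these hypotheses follow from the integrability condition H.2 of Dupuis et al.

**Proof** Let $A_t$ and $B_t$ be the densities of $e^t\rho_t$ and $e^t\pi_t$ with respect to $m:=\pi_T$. As above, they are power series with nonnegative coefficients, and $A_t'\,m=e^t\rho_tP_S$, $B_t'\,m=e^t\pi_tP$. We have $v_t=A_t/B_t$, $e^tH(t)=m(A_t\log v_t)$ and

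$$\partial_t(A_t\log v_t)=A_t'\log v_t+A_t'-B_t'v_t.\tag{7}$$

Integrating (7) against $m$ gives (6). Dupuis et al. assume the domination needed for this exchange (their condition H.1). Appendix B shows that it is automatic.

Finally, the expected Bregman divergence equals $H(t)-\rho_tP(\log v_t)-1+\pi_tP(v_t)$, term by term. ■

## 4. Optimal Modified LSIs for Diffusive Priors

To apply Theorem 2, we need priors that satisfy (3). Let $V$ be twice differentiable with Lipschitz gradient, and let $\pi\propto e^{-V}$ be a probability measure. Let $(Q_t)$ be the semigroup of

$$\mathrm dZ_t=-\nabla V(Z_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,$$

where $W$ is a Brownian motion. Following Dupuis et al., we take $P=Q_{t_0}$ for some $t_0>0$ and assume the classical LSI with constant $K>0$:

$$\mathrm{Ent}_\pi(g)\le\frac1{2K}\,\pi\!\left(\frac{\|\nabla g\|^2}g\right).\tag{8}$$

In this section and the next, $a:=e^{-Kt_0}$.

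We use the basic properties of this semigroup (Bakry et al., 2014). It is symmetric and strongly continuous on $L^2(\pi)$. Moreover, if $g$ lies between two positive constants, $g_t:=Q_tg$, and $\psi$ is smooth on $(0,\infty)$, integration by parts gives

$$\frac{\mathrm d}{\mathrm dt}\pi(\psi(g_t))=-\pi\big(\psi''(g_t)\|\nabla g_t\|^2\big),\qquad t>0.\tag{9}$$

**Theorem 4 (Diffusive priors)** *Under (8), the pair $(P,\pi)$ satisfies a modified LSI with constant $1-e^{-2Kt_0}$. For $V(x)=K\|x\|^2/2$, no larger constant is valid.*

**Proof** By (9) with $\psi=\Phi$ and by (8), we have $\frac{\mathrm d}{\mathrm dt}\mathrm{Ent}_\pi(g_t)\le-2K\,\mathrm{Ent}_\pi(g_t)$. This gives the classical decay estimate $\mathrm{Ent}_\pi(Pg)\le a^2\,\mathrm{Ent}_\pi(g)$.

The estimate extends to any density $f$ of finite entropy. Indeed, $g=(f\wedge j)\vee j^{-1}$ converges to $f$ in $L^1(\pi)$ as $j\to\infty$. Dominated convergence applies on the right, and Fatou's lemma applies along a subsequence on the left.

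For $\rho=f\pi$, symmetry gives $\rho P=(Pf)\pi$. Taking $\varphi=\log f$ in (2), we conclude that

$$\rho P(\log f)\le\mathrm{KL}(\rho P\|\pi)=\mathrm{Ent}_\pi(Pf)\le a^2\,\mathrm{KL}(\rho\|\pi).$$

Optimality is a Gaussian computation, given in Appendix C. ■

The last display is the known implication from one-step entropy contraction to a modified LSI. For finite chains, see Caputo et al. (2024, Equation (24)) and the references there.

Dupuis et al. obtain the constant $Kt_0/(1+Kt_0)$ under (8). When $\nabla^2V\succeq KI_d$, they improve it to $1-e^{-Kt_0}$ through a reverse local LSI. Both constants are smaller than $1-e^{-2Kt_0}$.

## 5. Bounds for Noisy Algorithms and SGLD

We keep the prior of Section 4 and set $\kappa(x):=\mathrm{KL}(\delta_xP_S\|\delta_xP)$. Bounds in terms of $\kappa$ can be proved one step at a time, with no regularity assumption on the posterior.

**Proposition 5 (One-step inequality)** *Under (8), every probability measure $\rho$ satisfies*

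$$\mathrm{KL}(\rho P_S\|\pi)\le a\,\mathrm{KL}(\rho\|\pi)+(1+a)\,\rho(\kappa).\tag{10}$$

*Consequently, for all $k\ge0$ and $T\ge0$,*

$$\mathrm{KL}(\mu_k\|\pi)\le a^kH(0)+(1+a)\sum_{j<k}a^{k-1-j}\mu_j(\kappa),\tag{11}$$

$$H(T)\le e^{-(1-a)T}H(0)+(1+a)\int_0^Te^{-(1-a)(T-t)}\rho_t(\kappa)\,\mathrm dt.\tag{12}$$

The proof, in Appendix D, applies (2) twice and then uses the hypercontractivity theorem of Gross (1975). Inequality (10) is an instance of the entropic form of hypercontractivity (Carlen and Cordero-Erausquin, 2009; Nair, 2014; Liu et al., 2016, Section III.C). Our observation is that its Poisson average (12) has exactly the constants of Proposition 20 of Dupuis et al., which assumes strong convexity.

**The Gaussian case.** Consider SGLD,

$$X_{k+1}=(1-\lambda\eta)X_k-\eta\,\widehat g_S(X_k,U_k)+\sigma\xi_k,$$

where $0<\lambda\eta<1$ and $\sigma>0$. The $U_k$ are i.i.d. batch indices and the $\xi_k$ are independent standard Gaussian vectors. Let $P$ be the kernel obtained by deleting the gradient term, and let $\pi$ be its invariant law.

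**Corollary 6 (SGLD)** *For every $T\ge0$,*

$$\mathrm{KL}(\rho_T\|\pi)\le e^{-\lambda\eta T}\mathrm{KL}(p_0\|\pi)+\frac{\eta^2(2-\lambda\eta)}{2\sigma^2}\int_0^Te^{-\lambda\eta(T-t)}\,\mathbb E_{x\sim\rho_t,U}\big[\|\widehat g_S(x,U)\|^2\big]\,\mathrm dt.$$

**Proof** Take $a=1-\lambda\eta$, $K=(1-a^2)/\sigma^2$ and $t_0=K^{-1}\log(1/a)$. For $V(x)=K\|x\|^2/2$, we have $\delta_xQ_{t_0}=\mathcal N(ax,\sigma^2I_d)=\delta_xP$. The measure $\pi=\mathcal N(0,I_d/K)$ satisfies (8) (Gross, 1975). Convexity of KL gives $\kappa(x)\le\eta^2\,\mathbb E_U\|\widehat g_S(x,U)\|^2/(2\sigma^2)$, and (12) applies. ■

For $p_0=\pi$, this is Theorem 12 of Dupuis et al. That statement and their Proposition 20 omit the initial term, which is needed for other initializations, as $T=0$ shows.

## 6. Conclusion and Future Work

The Poissonized generalization bound follows from the monotonicity of $e^tv_t$, the modified LSI and a change of measure. Finite entropy at the final time is all the regularity it requires.

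**Future directions.** For noiseless algorithms, $\kappa$ is typically infinite, and estimates of $\Delta_t$ still rely on derivatives of $\log v_t$. Our argument does not remove those assumptions. Verifying them for concrete instances of stochastic gradient descent is a natural next step.

## Appendix A. Omitted proofs of Section 2

Dupuis et al. impose the modified LSI on positive functions that also satisfy $f,\log f\in L^1(\delta_xP)$ at every $x$. Definition 1 implies their version by homogeneity.

Conversely, assume their version and let $f$ be as in Definition 1. The truncation $g_j:=(f\wedge j)\vee j^{-1}$ belongs to their class, so

$$\gamma\,\mathrm{Ent}_\pi(g_j)\le\pi(g_j\log g_j)-\pi(g_j\,P\log g_j).$$

We have $0\le g_j-f\wedge j\le1/j$ and $|\log g_j|\le\min(\log j,|\log f|)$. Replacing the factor $g_j$ outside the logarithm by $f\wedge j$ therefore changes each integral by at most $(\log j)/j$. The new integrands are dominated by $f|\log f|$ and $fP|\log f|$. Since $\pi(g_j)\to1$, letting $j\to\infty$ gives (3). ■

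## Appendix B. Omitted proofs of Section 3

We show that (7) has an $m$-integrable bound on each interval $[\varepsilon,T]$ with $\varepsilon>0$. Points where $A$ vanishes identically contribute nothing. At almost every other point, $A_t$ and $B_t$ are positive for $t>0$.

For a nonzero power series $C_t=\sum_kc_kt^k$ with $c_k\ge0$, the ratio $tC_t'/C_t$ is nondecreasing. Indeed, its derivative in $\log t$ is the variance of $k$ under weights proportional to $c_kt^k$. Setting $M:=A_T'/A_T+B_T'/B_T$, we obtain

$$\frac{A_u'}{A_u}+\frac{B_u'}{B_u}\le\frac{TM}t\qquad(0<t\le u\le T).$$

Hence $|\log v_t|\le|\log v_T|+(T-t)TM/t$ and $B_t'v_t\le A_T\,TM/t$. Convexity of $A$ gives $A_t'\le A_T'$ and $(T-t)A_t'\le A_T$. Since $A_TM=A_T'+B_T'v_T$, these bounds yield

$$\big|\partial_t(A_t\log v_t)\big|\le A_T'\big(1+|\log v_T|\big)+\frac{2T}t\big(A_T'+B_T'v_T\big).$$

Both terms are $m$-integrable by the hypotheses of Theorem 3, and so is $A_T\log v_T$. Differentiation under the integral is therefore valid on $[\varepsilon,T]$. ■

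## Appendix C. Omitted proofs of Section 4

To prove optimality in Theorem 4, let $\pi=\mathcal N(0,I_d/K)$ and $\rho=f\pi=\mathcal N(0,bI_d/K)$. Then $\rho P=\mathcal N(0,(a^2b+1-a^2)I_d/K)$, and

$$\frac{\rho P(\log f)}{\mathrm{KL}(\rho\|\pi)}=\frac{(1-1/b)(a^2b+1-a^2)-\log b}{b-1-\log b}\xrightarrow[b\to\infty]{}a^2.$$

Thus (3) forces $\gamma\le1-a^2$. ■

## Appendix D. Omitted proofs of Section 5

We prove Proposition 5. All norms of functions are taken with respect to $\pi$.

**Hypercontractivity.** We recall the argument of Gross (1975). Let $g$ lie between two positive constants, let $p>1$, and set $q=q(t):=1+(p-1)e^{2Kt}$. By (9),

$$\frac{\mathrm d}{\mathrm dt}\log\|g_t\|_q=\frac1{\pi(g_t^q)}\left[\frac{q'}{q^2}\mathrm{Ent}_\pi(g_t^q)-(q-1)\,\pi\big(g_t^{q-2}\|\nabla g_t\|^2\big)\right].$$

The bracket is nonpositive by (8) applied to $g_t^q$, because $q'=2K(q-1)$. Choosing $p=1+a$ gives

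$$\|Pg\|_r\le\|g\|_p,\qquad r:=q(t_0)=1+1/a,\qquad p/r=a.$$

**Proof of (10).** We may assume that its right-hand side is finite. Let $\varphi$ be bounded and measurable, and put $g:=e^{\varphi/p}$. Applying (2) first to $(\delta_xP_S,\delta_xP)$ and then to $(\rho,\pi)$, we get

$$\begin{aligned}\rho P_S(\varphi)&\le p\,\rho(\kappa)+p\,\rho(\log Pg)\\&\le p\,\rho(\kappa)+\frac pr\,\mathrm{KL}(\rho\|\pi)+p\log\|Pg\|_r\\&\le(1+a)\,\rho(\kappa)+a\,\mathrm{KL}(\rho\|\pi)+\log\pi(e^\varphi).\end{aligned}$$

The Donsker-Varadhan formula states that $\mathrm{KL}(\nu\|\pi)$ is the supremum of $\nu(\varphi)-\log\pi(e^\varphi)$ over bounded measurable $\varphi$. With $\nu=\rho P_S$, it gives (10).

**Proof of (11) and (12).** Iterating (10) gives (11). Convexity of KL gives

$$H(T)\le e^{-T}\sum_{k\ge0}\frac{T^k}{k!}\mathrm{KL}(\mu_k\|\pi).$$

Insert (11) and exchange the nonnegative sums. The coefficient of $H(0)$ is $e^{-(1-a)T}$. The coefficient of $(1+a)\mu_j(\kappa)$ is

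$$e^{-T}\sum_{i\ge0}\frac{a^iT^{i+j+1}}{(i+j+1)!}=\int_0^Te^{-(1-a)(T-t)}\,e^{-t}\frac{t^j}{j!}\,\mathrm dt,$$

as one sees by expanding $e^{a(T-t)}$ and evaluating the beta integrals. Summing over $j$ gives (12). ■
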